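# Completeness of Smooth Metric Adjusted Skew Information Rates under Batch Conversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth metric adjusted skew information rates are asymmetry monotones for general sequences of states, and they bound the coherence cost and the distillable coherence. We show that they are exactly the invariants of a conversion task. In *batch conversion*, independent runs of a source are processed together, with a reference frame of negligible size. The number of runs may grow as the error decreases, but stays bounded as the system grows. For any Lie group and any source with finite smooth rates, batch conversion is possible if and only if no smooth rate increases along any subsequence. The states may be mixed, infinite dimensional and arbitrarily correlated within a run. For time translations, the batch coherence cost of every sequence equals its smooth quantum Fisher information sup-rate. When this is finite, the batch distillable coherence is four times the infimum of the smooth inf-rates. The proof identifies smoothing with taking the thermodynamic limit before differentiating.

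## 1 Introduction

A conservation law turns superpositions of different charges into a resource. Wigner and Yanase quantified this resource by their skew information [2], and Hansen attached a skew information to every regular monotone metric [3]. All these quantities are monotones [5] in the resource theory of asymmetry [4].

For independent and identically distributed (i.i.d.) states in finite dimension, their operational role is now understood. Marvian showed that the quantum Fisher information is the coherence cost [6] and that generic mixed states have no distillable coherence [7]. Pure-state rates for compact Lie groups were found in [8]. Recently, Yamaguchi and Tajima proved that a one-parameter family of metric adjusted tensors determines the rate between any two finite-dimensional states under a compact Lie group [9].

For general sequences the situation is different. Skew informations are not asymptotically continuous [10], so their rates are not monotones. An information-spectrum method gives the cost and the distillable coherence of periodic pure sequences, in terms of different quantities [11]. In [1], Yamaguchi and Tajima restored monotonicity by smoothing and proved, for all sequences,

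$$C_{\rm cost}\ \ge\ 4I^f_+\ \ge\ 4I^f_-\ \ge\ C_{\rm dist}. \tag{1}$$

This leaves open what the smooth rates $I^f_\pm$ measure exactly. The chain (1) can read $\infty\ge1\ge1\ge0$, as we show in Sec. 5.

In this paper we identify the task that these rates govern. Regard the $m$-th state of a sequence as one run of a many-body source. Allow a bounded number of independent runs to be processed jointly, together with a reference frame whose asymmetry per run is an arbitrarily small multiple of the system size. If the source has finite smooth rates, then these rates decide convertibility to any other sequence, for any Lie group (Theorem 1). For this task, the best bounds in (1) become equalities (Corollary 5). No purity, locality, mixing or central limit behavior is assumed within a run.

The proof is related to quantum local asymptotic normality. Conversions to and from Gaussian models are known for a fixed finite-dimensional system [9, 12] and for pure states [13], and weak forms hold more generally [14]. Here the dimension and spectrum vary without control while the number of copies stays bounded, so we construct the conversion directly.

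Sec. 2 fixes the setting. Sec. 3 states the main theorem and derives it from three results proved in the appendices. Sec. 4 treats cost, distillation and the i.i.d. case. Sec. 5 shows that the batch, the frame and the finiteness assumption are each needed.

## 2 Resource theory of asymmetry

### 2.1 Definition

Let $G$ be a Lie group, with Lie algebra identified with $\mathbb R^d$ and basis $e_1,\dots,e_d$. A system is a separable Hilbert space with a strongly continuous unitary representation $U$ of $G$. We write

$$\rho^g=U_g\rho U_g^\dagger,\qquad {\rm Sym}(\rho)=\{g:\rho^g=\rho\},\qquad D(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1 .$$

A channel is covariant if $\mathcal E(\rho^g)=\mathcal E(\rho)^g$ for all $\rho$ and $g$. By *time translation* we mean $G=\mathbb R$ or $U(1)$, with $U_t=e^{-iHt}$.

### 2.2 Metric adjusted skew informations

Call $\rho$ *regular* if $v\mapsto\sqrt{\rho^{\exp v}}$ is differentiable at $0$ in Hilbert–Schmidt norm. By Stone's theorem this is equivalent to being Lipschitz at $0$. In finite dimension all states are regular.

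For $\gamma\in\mathbb C^d$, let $\partial_\gamma=\sum_j\gamma_j\partial/\partial v_j$ at $v=0$. For $0<q<1$ and bounded $X$, put

$$V_q(\rho;X)=(1-q)\operatorname{Tr}\rho X^\dagger X+q\operatorname{Tr}\rho XX^\dagger .$$

For regular $\rho=\sum_i\lambda_i|i\rangle\langle i|$, define $I^{q,\gamma}=q(1-q)J^{q,\gamma}$, where

$$J^{q,\gamma}(\rho)=\sum_{\lambda_i+\lambda_j>0}\frac{|\langle j|\partial_\gamma\rho|i\rangle|^2}{(1-q)\lambda_j+q\lambda_i}=\sup_X\big\{2\operatorname{Re}\operatorname{Tr}(X\partial_\gamma\rho)-V_q(\rho;X)\big\}. \tag{2}$$

For other states both quantities are set to $+\infty$. The $I^{q,\gamma}$ are the quadratic forms of the tensors in [8, 9].

On regular states they are additive under tensor products. They are also monotone. Indeed, channels contract $\|\sqrt\rho-\sqrt\sigma\|_2$, so covariant channels preserve regularity, and the Kadison–Schwarz inequality applies in (2).

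Positivity forces the kernel–kernel block of $\partial_\gamma\sqrt\rho$ to vanish. Comparing matrix elements then gives

$$q(1-q)\|\partial_\gamma\sqrt\rho\|_2^2\le I^{q,\gamma}(\rho)\le\|\partial_\gamma\sqrt\rho\|_2^2 . \tag{3}$$

Define ${\rm size}(\chi)=\sum_jI^{1/2,e_j}(\chi)$. Then $I^{q,\gamma}(\chi)\le4|\gamma|^2\,{\rm size}(\chi)$.

For time translation write $I^q=I^{q,1}$. This is the metric adjusted skew information of

$$f_q(x)=\frac{2(1-q+qx)(q+(1-q)x)}{1+x}.$$

It is concave in $q$ and symmetric about $1/2$, and $4I^{1/2}$ is the quantum Fisher information. Hansen showed [3] that every metric adjusted skew information is a mixture

$$I^f=\int_{(0,1/2]}I^q\,\nu_f(dq) \tag{4}$$

with a probability measure $\nu_f$. We use (4) as the definition in infinite dimension.

### 2.3 Smooth rates

Fix a scale $N_m\to\infty$. The choice in [1] is $N_m=m$. Let $\hat\rho=\{\rho_m\}$ be a sequence of states, each on its own system. For any of the quantities $I$ above and any infinite $S\subset\mathbb N$, set

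$$I_\epsilon(\rho)=\inf_{D(\tau,\rho)\le\epsilon}I(\tau),\qquad I_S(\hat\rho)=\lim_{\epsilon\to0}\limsup_{m\in S}\frac{I_\epsilon(\rho_m)}{N_m}.$$

The sup-rate of [1] is $I_+=I_{\mathbb N}$. By a diagonal argument, the inf-rate is $I_-=\inf_SI_S$. We call $\hat\rho$ *extensive* if $I_+^{1/2,e_j}(\hat\rho)<\infty$ for all $j$.

In proofs we replace subsequences by free ultrafilters $\omega$ on $\mathbb N$, and set $I_\omega=\lim_{\epsilon\to0}\lim_\omega I_\epsilon(\rho_m)/N_m$. An inequality $I_S(\hat\rho)\ge rI_S(\hat\sigma)$ holds for all $S$ exactly when its analogue holds for all $\omega$. In one direction, $I_S=\sup_{\omega\ni S}I_\omega$. In the other, countably many $\omega$-limits can be realized along a single subsequence.

## 3 Completeness of the smooth rates

### 3.1 Main theorem

**Definition.** The sequence $\hat\rho$ is *batch convertible* to $\hat\sigma$ at rate $r>0$ if for every $\epsilon>0$ there is $K<\infty$ with the following property. For all large $m$, there are an integer $1\le k\le K$, a state $\chi$ (the *frame*) and a covariant channel $\mathcal E$ such that

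$${\rm size}(\chi)\le\epsilon kN_m,\qquad D\big(\mathcal E(\rho_m^{\otimes k}\otimes\chi),\ \sigma_m^{\otimes\lceil rk\rceil}\big)\le\epsilon . \tag{5}$$

The convertibility studied in [1] is the case $K=r=1$ without a frame.

**Theorem 1.** *Let $G$ be a Lie group, $\hat\rho$ an extensive sequence, $\hat\sigma$ any sequence and $r>0$. The following are equivalent.*

*(a) $\hat\rho$ is batch convertible to $\hat\sigma$ at rate $r$.*

*(b) $I^{q,\gamma}_S(\hat\rho)\ge r\,I^{q,\gamma}_S(\hat\sigma)$ for all $q\in(0,1)$, all $\gamma\in\mathbb C^d$ and all infinite $S\subset\mathbb N$.*

*For time translation, they are also equivalent to:*

*(c) $I^f_S(\hat\rho)\ge r\,I^f_S(\hat\sigma)$ for all metric adjusted skew informations and all infinite $S$.*

If each sequence has equal sup- and inf-rates, it suffices to take $S=\mathbb N$.

### 3.2 Smoothing as an exchange of limits

Fix $\omega$. A *model* is a family of states $\rho_{m,u}$, with $u\in\mathbb R^d$. The *orbit model* of $\hat\rho$ is

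$$\rho_{m,u}=\rho_m^{\exp(u/\sqrt{N_m})}.$$

The *constant model* of a single state $\rho$ is $\rho_{m,u}=\rho^{\exp u}$.

A model is *equicontinuous* if, for every $C$,

$$\lim_{s\to0}\lim_\omega\ \sup\{D(\rho_{m,u},\rho_{m,u'}):|u|,|u'|\le C,\ |u-u'|\le s\}=0 .$$

Constant models have this property. It allows us to exchange $\lim_\omega$ with integrals and suprema over bounded sets of $u$.

Let $\mathbb A$ be the algebra of sequences $X=(X_m)$ with $\sup_m\|X_m\|<\infty$. Write

$$\langle X\rangle_u=\lim_\omega\operatorname{Tr}\rho_{m,u}X_m,\qquad V_q(X)=\lim_\omega V_q(\rho_{m,0};X_m).$$

Call $X$ a *test* if $\langle X\rangle_u$ is differentiable at $0$, and let $\ell(X)\in\mathbb C^d$ be its gradient. Define

$$\mathcal J^{q,\gamma}=\sup_{X\text{ a test}}\big\{2\operatorname{Re}\gamma\cdot\ell(X)-V_q(X)\big\}, \tag{6}$$

where the dot product is bilinear. Subtracting $\langle X\rangle_0$ does not increase $V_q$, so tests may be taken *centered*. Equation (6) is (2) with the limit in $m$ taken before the derivative.

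Finally, let $\mathbb K$ be the Hilbert space of sequences bounded in Hilbert–Schmidt norm, with inner product $\lim_\omega\operatorname{Tr}A_m^\dagger B_m$, modulo null sequences. The algebra $\mathbb A$ acts on it from both sides. A model is *differentiable* if $\xi_u=(\sqrt{\rho_{m,u}})_m\in\mathbb K$ is differentiable at $u=0$.

**Theorem 2.** *Consider the orbit model of a sequence $\hat\rho$.*

*(i) If $\lim_\omega I_\epsilon^{1/2,e_j}(\rho_m)/N_m<\infty$ for all $j$ and $\epsilon$, the model is equicontinuous. If $I_\omega^{1/2,e_j}(\hat\rho)<\infty$ for all $j$, it is also differentiable.*

*(ii) If the model is equicontinuous, then $I^{q,\gamma}_\omega(\hat\rho)=q(1-q)\mathcal J^{q,\gamma}$.*

*(iii) For time translation and extensive $\hat\rho$, we have $I^f_\omega(\hat\rho)=\int I^q_\omega(\hat\rho)\,\nu_f(dq)$.*

The next lemma gives a smoothing parameter that does not depend on the number of copies. Related bounds near i.i.d. states appear in [1, Lemma 3] and [8, 9].

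**Lemma 3.** *Suppose that the orbit model of $\hat\sigma$ is equicontinuous, and let $t<\mathcal J^{q,\gamma}$. There is $\epsilon>0$ such that*

$$\lim_\omega\frac{J_\epsilon^{q,\gamma}(\sigma_m^{\otimes n})}{nN_m}\ge t\qquad\text{for all }n\ge1 .$$

*For the constant model of a state $\sigma$, the same holds with $N_m$ replaced by $1$, for all large $n$.*

**Lemma 4.** *Let $\rho_{m,u}$ and $\sigma_{m,u}$ be equicontinuous models, the second differentiable. Suppose that $\mathcal J_\rho^{q,\gamma}\ge r\mathcal J_\sigma^{q,\gamma}$ for all $q,\gamma$, where $r>0$. Given $C,\epsilon>0$, for every large $k$ there are channels $\Lambda_m$ with*

$$\lim_\omega\sup_{|u|\le C}D\Big(\Lambda_m\big(\rho_{m,u/\sqrt k}^{\otimes k}\big),\ \sigma_{m,u/\sqrt k}^{\otimes\lceil rk\rceil}\Big)<\epsilon .$$

Theorem 2 and Lemma 3 are proved in Appendix A, and Lemma 4 in Appendices B and C.

### 3.3 Proof of Theorem 1

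**(a) implies (b).** Fix $\omega$ and $\epsilon$. Since $K$ is finite, a single $k$ satisfies (5) on a set of $m$ belonging to $\omega$. Put $n=\lceil rk\rceil$.

Replacing $\rho_m$ by a state within $\epsilon/k$ of it leaves the output within $2\epsilon$ of $\sigma_m^{\otimes n}$. Monotonicity and additivity therefore give

$$\lim_\omega\frac{I^{q,\gamma}_{2\epsilon}(\sigma_m^{\otimes n})}{N_m}\le k\big(I_\omega^{q,\gamma}(\hat\rho)+4|\gamma|^2\epsilon\big). \tag{7}$$

Taking a partial trace, the same bound holds for $\sigma_m$. By Theorem 2(i), the orbit model of $\hat\sigma$ is equicontinuous.

Let $0<t<\mathcal J_\sigma^{q,\gamma}$. For small $\epsilon$, Lemma 3 bounds the left side of (7) below by $rk\,q(1-q)t$. Divide by $k$, let $\epsilon\to0$, and apply Theorem 2(ii). If $\mathcal J_\sigma^{q,\gamma}=0$, that theorem alone gives the inequality.

**(b) implies (a).** Fix a smooth $h\ge0$ on $\mathbb R^d$, supported in the unit ball, with $\int h^2=1$. Set

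$$h_s(u)=s^{-d/2}h(u/s),\qquad p_s=h_s^2,\qquad g_u=\exp(u/\sqrt N).$$

For large $N$, draw $u$ from $p_s$ and take the square root of the left Haar density of $g_u$. This defines a pure state $\chi_{s,N}$ in the left regular representation on $L^2(G)$. In the coordinate $u$, the invariant vector fields and the Haar density become constant as $N\to\infty$. Hence

$${\rm size}(\chi_{s,N})\le N\big(s^{-2}\|\nabla h\|_2^2+o(1)\big).$$

Given $\epsilon$, choose $s$ with $s^{-2}\|\nabla h\|_2^2<\epsilon$.

Fix $\omega$. By (b), $\hat\sigma$ is extensive, so Theorem 2 shows that Lemma 4 applies to the orbit models. Take $k$ and $\Lambda_m$ from that lemma with $C=s$, and use the frame $\chi_{s,kN_m}$.

Measure the position $g\in G$ of the frame and apply $\tau\mapsto\Lambda_m(\tau^{g^{-1}})^g$ to the source. The combined channel is covariant. On outcome $g=g_u$, the input of $\Lambda_m$ is $\rho_{m,-u/\sqrt k}^{\otimes k}$, where $|u|\le s$. So the set $S_k$ of those $m$ for which (5) is achievable with this $k$ belongs to $\omega$.

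Suppose that no union $S_1\cup\dots\cup S_K$ is cofinite. The complements of these unions are then nested infinite sets, so they all belong to one free ultrafilter. That ultrafilter contains no $S_k$, a contradiction.

**Time translation.** Condition (c) includes (b), and (b) gives (c) by Theorem 2(iii). ∎

## 4 Smooth rates and the asymptotic conversion theory

### 4.1 Coherence cost and distillable coherence

Consider time translation. Let $\phi$ be the coherence bit $(|0\rangle+|1\rangle)/\sqrt2$ with $H=|1\rangle\langle1|$, and let $\hat\phi(R)=\{\phi^{\otimes\lceil RN_m\rceil}\}$.

Define $C^{\rm b}_{\rm cost}(\hat\rho)$ as the infimum of the $R\ge0$ for which $\hat\phi(R)$ is batch convertible to $\hat\rho$ at rate $1$. Define $C^{\rm b}_{\rm dist}(\hat\rho)$ as the corresponding supremum for the opposite conversion.

**Corollary 5.** *For every sequence,*

$$C^{\rm b}_{\rm cost}(\hat\rho)=4I^{1/2}_+(\hat\rho)=4\max_fI^f_+(\hat\rho).$$

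*For $G=U(1)$ this remains true if no frame is allowed. For every extensive sequence,*

$$C^{\rm b}_{\rm dist}(\hat\rho)=4\lim_{q\to0}I^q_-(\hat\rho)=4\inf_fI^f_-(\hat\rho).$$

*Proof.* Every smooth rate of $\hat\phi(R)$ equals $R/4$, by Lemma 3, additivity and Theorem 2(iii); compare [1, Theorem 2]. Apply Theorem 1, using $\sup_SI_S=I_+$ and $\inf_SI_S=I_-$. The removal of the frame is proved at the end of Sec. 4.2. ∎

### 4.2 The i.i.d. regime

For i.i.d. sequences a batch is just a longer block. If $G$ is compact, the source can also supply its own frame. Let $R(\rho\to\sigma)$ be the usual optimal rate for covariant conversion of $\rho^{\otimes n}$ into copies of $\sigma$, with vanishing error and no assistance. The following extends the formula of [9], for unitary representations, to infinite dimension.

**Corollary 6.** *Let $G$ be compact and let $\rho,\sigma$ be regular. If ${\rm Sym}(\rho)\subset{\rm Sym}(\sigma)$, then*

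$$R(\rho\to\sigma)=\sup\{r\ge0:\ I^{q,\gamma}(\rho)\ge rI^{q,\gamma}(\sigma)\text{ for all }q,\gamma\}.$$

*Otherwise the rate is zero. For $G=U(1)$, if $\rho$ is not regular, $\sigma$ is regular and the inclusion holds, the rate is infinite.*

*Proof.* If $g$ fixes $\rho$ but not $\sigma$, it fixes the output, while $D(\sigma^{\otimes n},(\sigma^g)^{\otimes n})\to1$. So the inclusion is necessary. The constant model of a regular state has $\mathcal J=J$ by (2). Hence Lemma 3, monotonicity and additivity give the upper bound.

For achievability we use the estimate-and-convert strategy of [8]. By the Peter–Weyl theorem, there are finite-rank invariant projections $P$ increasing to the identity. The groups ${\rm Sym}(P\rho P)$ decrease to ${\rm Sym}(\rho)$. Descending chains of closed subgroups of a compact Lie group terminate, so equality holds for some $P$.

The map $g\mapsto(P\rho P)^g$ then embeds $G/{\rm Sym}(\rho)$ smoothly in a finite-dimensional space. Perform tomography of this block on $\lceil\delta n\rceil$ copies of $\rho^g$, and let $\tilde g$ label a nearest point of the orbit. With $k=n-\lceil\delta n\rceil$, Chebyshev's inequality gives

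$$\tilde g^{-1}g\in\exp(u/\sqrt k)\,{\rm Sym}(\rho),\qquad |u|\le C(\delta,\epsilon),$$

with probability at least $1-\epsilon$ for large $n$, uniformly in $g$.

Rotate the other $k$ copies by $\tilde g^{-1}$, apply Lemma 4 for the constant models, and rotate back. The output is within $2\epsilon$ of $(\sigma^g)^{\otimes\lceil rk\rceil}$ for every $g$. Haar averaging makes the channel covariant without increasing the error. Now let $\delta\to0$.

For the last claim it suffices to show that $\mathcal J^{q,1}_\rho=\infty$ for all $q$. The constant model of $(\rho,H)$ is the orbit model of $(\rho,\sqrt mH)$, with $G=\mathbb R$ and $N_m=m$. If $\mathcal J_\rho^{q,1}$ were finite, Theorem 2 and (3) would make this model differentiable, and $\rho$ would be regular. ∎

In Sec. 3.3 the frame serves only to estimate $g$ within $C/\sqrt{kN_m}$, with $C$ independent of $k$ and $m$. For $U(1)$, the estimator above does this with probability $1-\epsilon$ from $k\lfloor\delta N_m\rfloor$ extra coherence bits, for any $\delta>0$. This completes the proof of Corollary 5.

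## 5 Applications

### 5.1 Necessity of the batch and the frame

Let $G=U(1)$ and $N_m=m$. Take the state $(|0\rangle+|1\rangle)/\sqrt2$ with $H_m=L_m|1\rangle\langle1|$, where $L_m=\lfloor\sqrt m\rfloor$. This describes a cat state of $L_m$ qubits. Its orbit model converges to the constant model of one coherence bit, so $4I^f_\pm=1$ by Theorem 2.

At time $\pi/L_m$ the cat has become orthogonal to itself. In the same time, $\lceil Rm\rceil$ coherence bits retain an overlap tending to $e^{-R\pi^2/8}$, and a frame of size $\epsilon m$ moves by $O(\sqrt\epsilon)$. So a single run has infinite cost, even with a frame.

At time $2\pi/L_m$ any number of cats return to themselves, while $\lceil Rm\rceil$ coherence bits do not. So nothing can be distilled without a frame.

Thus (1) reads $\infty\ge1\ge1\ge0$. Corollary 5 nevertheless gives $C^{\rm b}_{\rm cost}=C^{\rm b}_{\rm dist}=1$.

### 5.2 Necessity of extensivity

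Now take $L_m=m$. The orbit model is not equicontinuous along any $\omega$, so all smooth rates are infinite.

Choose $t\in(2\pi/m)\mathbb Z$ with $t\sqrt{km}\to1$. In this time the source is unchanged and the frame moves by $O(\sqrt\epsilon)$. But $k\lceil Rm\rceil$ coherence bits move by a positive amount depending only on $R>0$. Hence $C^{\rm b}_{\rm dist}=0$, and Theorem 1 fails without extensivity. At the scale $N_m=m^2$ the same sequence is extensive, and the theorem applies.

### 5.3 A full-rank state with infinite distillable coherence

In finite dimension, full rank forces the distillable coherence to vanish [7]. On a harmonic oscillator, let $\rho$ be the equal mixture of a thermal state and a pure state with amplitudes proportional to $(n+1)^{-3/2}$.

This state has full rank, finite mean energy and trivial symmetry subgroup. It is not regular, because $\sum_nn^2|\langle n|\rho|0\rangle|^2=\infty$. By Corollary 6, its ordinary i.i.d. distillable coherence is infinite.

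## 6 Conclusions

For extensive sources, the smooth rates of [1] are a complete set of monotones for batch conversion. Any other obstruction, including one caused by correlations within a run, is removed by a bounded number of runs and a negligible frame.

Two questions remain. Our proof uses compactness and gives no explicit bound on the batch size $K$. We have also not determined conversion rates between two sequences whose smooth rates are both infinite.

## Appendix A. Properties of the smooth rates

We use two facts.

**(F1)** For states, $D(\rho,\sigma)\le\|\sqrt\rho-\sqrt\sigma\|_2$. For positive trace-class operators, $\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1$ [15].

**(F2)** Let $A,B\ge0$ be bounded, and suppose that $|\langle\varphi|\Delta|\psi\rangle|\le c\|A^{1/2}\varphi\|\|B^{1/2}\psi\|$ for all $\varphi,\psi$. Then $AY+YB=\Delta$ has a solution with $\|Y\|\le c/2$.

For (F2), take the weak integral $Y=\int_0^\infty e^{-tA}\Delta e^{-tB}dt$ and use $\int_0^\infty\|A^{1/2}e^{-tA}\varphi\|^2dt\le\|\varphi\|^2/2$.

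### A.1 Proof of Theorem 2(i)

Let $\delta_m(g)=\|\sqrt{\rho_m^g}-\sqrt{\rho_m}\|_2$. Comparing $\rho_m$ with regular states in its $\epsilon$-ball, (F1) and (3) give

$$\delta_m\big(\exp(te_j/\sqrt{N_m})\big)\le2\sqrt{2\epsilon}+2|t|\big(I_\epsilon^{1/2,e_j}(\rho_m)/N_m\big)^{1/2}. \tag{8}$$

The function $\delta_m$ is subadditive on $G$. For small $v$, the element $\exp v$ is a product of elements $\exp(t_je_j)$ with $|t_j|\le2|v|$. Moreover, with $N=N_m$,

$$g_{u'}^{-1}g_u=g_{u-u'+O(N^{-1/2})}$$

uniformly on bounded sets. These facts give equicontinuity, and also $\langle\xi_{u'},\xi_u\rangle=\langle\xi_0,\xi_{u-u'}\rangle$.

By Bochner's theorem, $\xi_u\mapsto e^{iu\cdot x}$ extends to an isometry into $L^2(\mu)$ for a probability measure $\mu$ on $\mathbb R^d$. If the smooth rates are finite, letting $\epsilon\to0$ in (8) after $\lim_\omega$ gives $\|\xi_u-\xi_0\|=O(|u|)$. By Fatou's lemma, $\mu$ has finite second moments. Dominated convergence then gives differentiability. ∎

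### A.2 Averaging over the group

With $p_s$ and $g_u$ as in Sec. 3.3, let

$$\mathcal M(\tau)=\int p_s(u)\,\tau^{g_u}\,du .$$

This state is regular for large $N$, since it is the image of $\chi_{s,N}$ under the covariant channel that measures $g$ and prepares $\tau^g$.

Change variables in the integral. For fixed $s$ and large $N$, the derivatives of $\mathcal M(\tau^{g_v})$ and of $\mathcal M(\tau)^{g_v}$ at $v=0$ in direction $\gamma$ are, respectively,

$$\int p^R(u)\,\tau^{g_u}du\qquad\text{and}\qquad\int p^L(u)\,\tau^{g_u}du .$$

Here $p^{R,L}=-{\rm div}(p_sb^{R,L})$, and $b^{R,L}$ generate right and left translation in the coordinate $u$. Both fields equal $\gamma+O(N^{-1/2})$ in $C^1$ on the support of $p_s$. Hence

$$p^{R,L}=-\gamma\cdot\nabla p_s+O(N^{-1/2}),\qquad|p^{R,L}|\le c\,h_s, \tag{9}$$

with $c$ independent of $N$.

Insert $\sqrt N\mathcal M^\dagger(X)$ into (2) for a regular state within $\epsilon$ of $\tau$, and use the Kadison–Schwarz inequality. This gives a bound of van Trees type [16]:

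$$\frac{J^{q,\gamma}_\epsilon(\tau)}N\ge\int\Big[-2\operatorname{Re}\big(\gamma\cdot\nabla p_s\,\operatorname{Tr}\tau^{g_u}X\big)-p_sV_q(\tau^{g_u};X)\Big]du-c_1(\epsilon+N^{-1/2}). \tag{10}$$

For fixed $G$ and $h$, the constant $c_1$ depends only on $s$, $\gamma$ and a bound on $\|X\|$.

### A.3 Proof of Lemma 3

Choose a centered test $X$ with $t'=2\operatorname{Re}\gamma\cdot\ell(X)-V_q(X)>t$. Let $\Sigma=n^{-1/2}\sum_{i=1}^nX_m^{(i)}$.

Evaluate moments in $\sigma_{m,u/\sqrt n}^{\otimes n}$ for $|u|\le s$, and take $\lim_\omega$. As $s\to0$, the following hold uniformly in $n$:

- The mean of $\Sigma$ is $\sqrt n\langle X\rangle_{u/\sqrt n}=u\cdot\ell(X)+o(s)$.
- Its $V_q$ is the one-copy value plus $(n-1)|\langle X\rangle_{u/\sqrt n}|^2$, which is $V_q(X)+o(1)$.
- Its Hermitian real and imaginary parts have bounded fourth moments. Each is a normalized sum of bounded i.i.d. variables and has bounded mean.

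Clip these two parts to $[-T,T]$ by functional calculus. The resulting operator has norm at most $2T$, and its mean and $V_q$ change by $O(1/T)$.

Apply (10) to it, with $\tau=\sigma_m^{\otimes n}$ and $N=nN_m$. Integrating by parts and using $\|\nabla p_s\|_1=O(1/s)$, we obtain the lower bound

$$t'-o_{s\to0}(1)-O\big(1/(sT)\big)-c_1\big(\epsilon+\lim_\omega(nN_m)^{-1/2}\big).$$

Choose $s$, then $T$, then $\epsilon$. The last limit vanishes if $N_m\to\infty$. If $N_m=1$, it is small for large $n$. ∎

### A.4 Proof of Theorem 2(ii) and (iii)

Lemma 3 with $n=1$ gives $I_\omega^{q,\gamma}\ge q(1-q)\mathcal J^{q,\gamma}$.

For the reverse inequality, put $\bar\rho_m=\mathcal M(\rho_m)$ with $N=N_m$. Equicontinuity gives $\lim_\omega D(\bar\rho_m,\rho_m)\to0$ as $s\to0$. It therefore suffices to prove, for each $s$, that

$$\lim_\omega J^{q,\gamma}(\bar\rho_m)/N_m\le\mathcal J^{q,\gamma}. \tag{11}$$

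Write $V=V_q(\bar\rho_m;\cdot)$. For $\theta>0$, split

$$\Delta=N_m^{-1/2}\partial_\gamma\bar\rho_m=\int p^L(u)\,\rho_{m,u}\,du=\Delta'+\Delta''$$

into the integrals over $\{h_s\ge\theta\}$ and $\{0<h_s<\theta\}$. From (9), the bound $|\operatorname{Tr}\tau Y|^2\le V_q(\tau;Y)$ and Cauchy–Schwarz, we get

$$|\operatorname{Tr}\Delta'Y|\le c'V(Y)^{1/2},\qquad|\operatorname{Tr}\Delta''Y|\le\delta V(Y)^{1/2}.$$

Here $c'$ is independent of $m$ and $\theta$, and $\delta=c\,{\rm vol}\{0<h_s<\theta\}^{1/2}$ tends to $0$ with $\theta$.

On $\{h_s\ge\theta\}$ we have $|p^L|\le(c/\theta)p_s$, so

$$|\langle\varphi|\Delta'|\psi\rangle|\le(c/\theta)\,\|\bar\rho_m^{1/2}\varphi\|\,\|\bar\rho_m^{1/2}\psi\|.$$

By (F2) there is $X=(X_m)\in\mathbb A$ with $(1-q)\bar\rho_mX_m^\dagger+qX_m^\dagger\bar\rho_m=\Delta'$. Thus $X_m$ represents the functional $Y\mapsto\operatorname{Tr}\Delta'Y$ in the inner product defined by $V$. With $a=V(X_m)^{1/2}\le c'$, it follows that

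$$J^{q,\gamma}(\bar\rho_m)/N_m\le(a+\delta)^2,\qquad2\operatorname{Re}\operatorname{Tr}\Delta X_m-V(X_m)\ge a^2-2\delta a .$$

Let $\bar X=(\mathcal M^\dagger X_m)_m$. Its mean $\langle\bar X\rangle_v=\int p_s(u)\langle X\rangle_{u+v}\,du$ is smooth in $v$, so it is a test. By (9), $\gamma\cdot\ell(\bar X)=\lim_\omega\operatorname{Tr}\Delta X_m$. By Kadison–Schwarz, $V_q(\bar X)\le\lim_\omega V(X_m)$.

Hence (11) holds up to an error $4\delta c'+\delta^2$. Letting $\theta\to0$ proves (ii).

For (iii), consider $I^q_\epsilon(\rho_m)/N_m$ and $I^q(\bar\rho_m)/N_m$ as functions of $q$. For large $m$ they are concave and uniformly bounded. They therefore converge along $\omega$ uniformly on compact subsets of $(0,1)$, and $\lim_\omega$ commutes with $\int\nu_f(dq)$. Whenever $D(\bar\rho_m,\rho_m)\le\epsilon$,

$$\int I^q_\epsilon(\rho_m)\,\nu_f(dq)\le I^f_\epsilon(\rho_m)\le\int I^q(\bar\rho_m)\,\nu_f(dq).$$

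Divide by $N_m$ and take $\lim_\omega$. Apply (11) and (ii) on the right, and monotone convergence as $\epsilon\to0$ on the left. ∎

## Appendix B. Purifications of a differentiable model

A Hilbert–Schmidt operator $A$ purifies $AA^\dagger$, and right multiplication acts on the purifying system. We show that uniformly bounded operators on that system suffice to compute $\mathcal J$.

For a differentiable model, put $\xi=\xi_0$, $\eta_j=\partial_j\xi_u|_{u=0}$ and $\eta_\gamma=\sum_j\gamma_j\eta_j$. Each $\eta_j$ is Hermitian and orthogonal to $\xi$.

**Lemma 7.** *For $0<q<1$,*

$$\inf_{Z\in\mathbb A}\big\{q\|\eta_{\bar\gamma}+\xi Z\|^2+(1-q)\|\eta_\gamma-\xi Z^\dagger\|^2\big\}\le q(1-q)\mathcal J^{q,\gamma}. \tag{12}$$

*Proof.* Let $\mathbb K_1$ be the closure of $\mathbb A\xi+\xi\mathbb A$, and let $\mathbb A_h$ be the Hermitian part of $\mathbb A$. Write $\perp_{\mathbb R}$ for orthogonality with respect to $\operatorname{Re}\langle\cdot,\cdot\rangle$.

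**Step 1: $\eta_j\in\mathbb K_1$.** Choose Hermitian representatives and write $\xi_{\pm te_j}=\xi\pm t\eta_j+R_\pm$, where $\|R_\pm\|=o(t)$. Let $R=|R_+|+|R_-|$.

Positivity gives $\pm t\eta_j\le\xi+R$ for each $m$. By (F2),

$$\eta_j=(\xi+R)Y+Y(\xi+R),\qquad\sup_m\|Y_m\|\le1/(2t).$$

So $\eta_j$ lies within $\|R\|/t\to0$ of $\mathbb K_1$.

**Step 2: if $w\in\mathbb K_1$ and $w\perp_{\mathbb R}i\xi\mathbb A_h$, then $w\in\overline{\mathbb A_h\xi}$.** This is a commutation theorem of the kind in [17]. We prove it directly.

Since $\mathbb A_h\xi\perp_{\mathbb R}i\xi\mathbb A_h$, we may subtract a projection and assume also that $w\perp_{\mathbb R}\mathbb A_h\xi$. We must then show that $w=0$.

Orthogonality to $i\xi\mathbb A_h$ says that $\lim_\omega\|\xi_mw_m-w_m^\dagger\xi_m\|_1=0$. By (F1), $|\xi+iw|=|\xi-iw|$ in $\mathbb K$. The polar decompositions then give a contraction $U\in\mathbb A$ with

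$$U(\xi-iw)=\xi+iw,\qquad U^\dagger(\xi+iw)=\xi-iw .$$

Subtracting, we find $-i(U-U^\dagger)\xi=(2+U+U^\dagger)w$. The left side lies in $\mathbb A_h\xi$, so $\|w\|^2+\operatorname{Re}\langle w,Uw\rangle=0$.

As $U$ is a contraction, this forces $Uw=U^\dagger w=-w$, and then $U\xi=\xi$. Hence, for all $Z\in\mathbb A$,

$$\langle w,\xi Z\rangle=\langle U^\dagger w,\xi Z\rangle=-\langle w,\xi Z\rangle .$$

So $w\perp\xi\mathbb A$. The vector $iw^\dagger$ satisfies the same two orthogonality conditions as $w$, which gives $w\perp\mathbb A\xi$. Thus $w=0$.

**Step 3: the minimizer.** Let $(a,b)$ minimize $\|a\|^2/(1-q)+\|b\|^2/q$ over the closure of the real affine space of pairs $(\eta_{\bar\gamma}+\xi Z,\ \eta_\gamma-\xi Z^\dagger)$. Put $x=a/(1-q)$ and $y=b/q$. By Step 1, both lie in $\mathbb K_1$.

Minimality gives $\operatorname{Re}\langle x,\xi Z\rangle=\operatorname{Re}\langle y,\xi Z^\dagger\rangle$ for all $Z$. Taking $Z$ anti-Hermitian and then Hermitian shows that $(x+y)/2$ and $(x-y)/(2i)$ satisfy the hypothesis of Step 2. So $(x,y)$ is a limit of pairs $(X\xi,X^\dagger\xi)$ with $X\in\mathbb A$.

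In a differentiable model every $X\in\mathbb A$ is a test, and

$$\gamma\cdot\ell(X)=\langle\eta_{\bar\gamma},X\xi\rangle+\langle X^\dagger\xi,\eta_\gamma\rangle,\qquad V_q(X)=(1-q)\|X\xi\|^2+q\|X^\dagger\xi\|^2 .$$

Pass to the limit in (6) and use minimality again:

$$\mathcal J^{q,\gamma}\ge2\operatorname{Re}\big(\langle a,x\rangle+\langle y,b\rangle\big)-(1-q)\|x\|^2-q\|y\|^2=\frac{\|a\|^2}{1-q}+\frac{\|b\|^2}q .$$

This is (12). ∎

## Appendix C. Proof of Lemma 4

We pass through a Gaussian model with finitely many modes, whose number does not depend on $m$ or $k$. Fix $\delta>0$ and put $n=\lceil rk\rceil$. Let $\xi_u$ belong to the target model, and now set $\eta_j=\sqrt r\,\partial_j\xi_u|_{u=0}$.

### C.1 The Gaussian model

For $q\in[0,1]$, let $Q(q,\gamma)$ be the infimum in (12) with these rescaled $\eta_j$. For $0<q<1$, Lemma 7 gives $Q\le rq(1-q)\mathcal J_\sigma^{q,\gamma}$.

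As a function of $q$, $Q$ is concave and upper semicontinuous on $[0,1]$, hence continuous. Also, $\sqrt Q$ is a real seminorm in $\gamma$, bounded uniformly in $q$. So $Q$ is jointly continuous.

By compactness, finitely many operators $Z$ attain the infimum within $\delta/2$ for all $q\in[0,1]$ and $|\gamma|=1$. We may take them centered, since $\eta_j\perp\xi$. Write each as $Z=Y'+iY$ with $Y,Y'$ Hermitian, and list all the vectors $i\xi Y$ and $i\xi Y'$ as $\zeta_1,\dots,\zeta_M$.

Let $E\subset\xi^\perp$ be the complex span of the $\eta_j$ and $\zeta_l$. For $v\in E$, let $|v\rangle$ be the coherent state in the Fock space $\mathcal F(E)$. Let $\zeta$ be a random linear combination of the $\zeta_l$, with independent real centered Gaussian coefficients of variance $1/\delta$. Define

$$\Phi_u=\mathbb E\,|\eta_u+\zeta\rangle\langle\eta_u+\zeta| .$$

Choose a real basis $w_1,\dots,w_L$ of $E$. For $z\in\mathbb C^L$, put

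$$\beta_a(v)=2\operatorname{Re}\langle w_a,v\rangle,\qquad\beta_z=\sum_az_a\beta_a,\qquad\mu(z)=(\beta_z(\eta_j))_j,$$

$$\Gamma_{ab}=\langle w_a,w_b\rangle+\delta^{-1}\sum_l\beta_a(\zeta_l)\beta_b(\zeta_l),\qquad\Gamma_q=(1-q)\Gamma+q\bar\Gamma .$$

For real $z$, let $W(z)$ be the Weyl operator of $\sum_az_aw_a$. The form $\Omega(z',z)=z'^{\,T}(\operatorname{Im}\Gamma)z$ is nondegenerate, and

$$W(z')W(z)=e^{-i\Omega(z',z)}W(z'+z),\qquad\operatorname{Tr}\Phi_uW(z)=e^{iu\cdot\mu(z)-z^T\Gamma z/2}.$$

We claim that, for all $z\in\mathbb C^L$, $\gamma\in\mathbb C^d$ and $0<q<1$,

$$|\gamma\cdot\mu(z)|^2\le\Big(r\mathcal J_\sigma^{q,\gamma}+\frac{\delta|\gamma|^2}{q(1-q)}\Big)\,z^\dagger\Gamma_qz . \tag{13}$$

By homogeneity, assume $|\gamma|=1$. With $x=\sum z_aw_a$ and $y=\sum\bar z_aw_a$, we have $\beta_z(v)=\langle v,x\rangle+\langle y,v\rangle$ and

$$z^\dagger\Gamma_qz=(1-q)\|x\|^2+q\|y\|^2+\delta^{-1}\sum_l|\beta_z(\zeta_l)|^2 .$$

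For the operator $Z=Y'+iY$ selected for $(q,\gamma)$,

$$\gamma\cdot\mu(z)=\langle\eta_{\bar\gamma}+\xi Z,x\rangle+\langle y,\eta_\gamma-\xi Z^\dagger\rangle-\beta_z(i\xi Y)-i\beta_z(i\xi Y').$$

Cauchy–Schwarz bounds its squared modulus by

$$\Big(\frac{Q+\delta/2}{q(1-q)}+2\delta\Big)z^\dagger\Gamma_qz .$$

Since $q(1-q)\le1/4$, this proves (13).

### C.2 From the Gaussian model to the target

Applying Gram–Schmidt to representatives gives, for $\omega$-almost all $m$, isometries $\iota_m$ from $\mathbb C\xi\oplus E$ into the Hilbert–Schmidt operators such that $(\iota_mv)_m$ represents $v$.

Define a channel $\mathcal P_m$ as follows. Identify the part of $\mathcal F(E)$ with at most $n$ particles with the symmetric subspace of $(\mathbb C\xi\oplus E)^{\otimes n}$, as in [13]. Apply $\iota_m^{\otimes n}$ and discard the purifying systems. If there are more than $n$ particles, output a fixed state.

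Under this identification,

$$(\xi+v/\sqrt n)^{\otimes n}=\bigoplus_{l\le n}\Big[\tbinom nl n^{-l}\Big]^{1/2}v^{\otimes l}\ \longrightarrow\ e^{\|v\|^2/2}|v\rangle ,$$

uniformly for bounded $v$.

Take $v=\eta_u+\zeta$. Every value of $\zeta$ has the form $i\xi Y$ with $Y\in\mathbb A_h$. Differentiability gives, in $\mathbb K$,

$$\xi+v/\sqrt n=\xi_{u/\sqrt k}\,e^{iY/\sqrt n}+o(n^{-1/2}).$$

The first term on the right purifies $\sigma_{m,u/\sqrt k}$, whatever the value of $Y$. Unit vectors at distance $o(n^{-1/2})$ have $n$-th tensor powers at trace distance $o(1)$.

So the preparation error tends to zero for each $\zeta$, uniformly in $|u|\le C$. This error is bounded and Lipschitz in $\zeta$, uniformly in $m$ and $k$. We may therefore average over $\zeta$:

$$\lim_{k\to\infty}\sup_{|u|\le C}\lim_\omega D\big(\mathcal P_m(\Phi_u),\ \sigma^{\otimes n}_{m,u/\sqrt k}\big)=0 . \tag{14}$$

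### C.3 Matching observables on the source

Temporarily attach to the source a pure model $|\alpha_u\rangle\propto|0\rangle+\sqrt\delta\sum_ju_j|j\rangle$. Adding centered tests on the two factors shows that this raises $\mathcal J^{q,\gamma}$ by at least $\delta|\gamma|^2/(q(1-q))$. By (13) and the hypothesis, the enlarged source satisfies

$$2\operatorname{Re}\gamma\cdot\mu(z)-\mathcal J^{q,\gamma}\le z^\dagger\Gamma_qz .$$

Let $F_q(b)=\inf\{V_q(X):\ell(X)=b\}$. This is a squared seminorm on a subspace of $\mathbb C^d$ and is infinite elsewhere, so it is closed and convex. Its conjugate function is $\mathcal J^{q,\gamma}$. Convex duality gives

$$F_q(\mu(z))\le z^\dagger\Gamma_qz . \tag{15}$$

**Claim.** *For every $\kappa>0$ there are centered Hermitian tests $X_1,\dots,X_L$ such that $\ell(\sum_az_aX_a)=\mu(z)$ and $(\langle X_aX_b\rangle_0)_{ab}\le\Gamma+\kappa\mathbb 1$.*

This is a form of the comparison theorem for Gaussian shift models in [9]. The one-parameter case is closely related to Ameur's theorem on Hilbert couples [18].

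*Proof.* Consider complex-linear maps $T$ from $\mathbb C^L$ to tests with $\ell(Tz)=\mu(z)$. Such maps exist by (15). Define Hermitian matrices $A_T,B_T$ by

$$z^\dagger A_Tz=\langle(Tz)^\dagger Tz\rangle_0,\qquad z^\dagger B_Tz=\langle Tz(Tz)^\dagger\rangle_0 .$$

Both are convex in $T$. So the pairs of matrices that dominate some $(A_T,B_T)$ form a convex, upward closed set.

Suppose that $(\Gamma+\kappa,\bar\Gamma+\kappa)$ lies outside this set. Separation gives $P_0,P_1\ge0$, not both zero, with

$$\inf_T\operatorname{Tr}(P_0A_T+P_1B_T)>\operatorname{Tr}(P_0\Gamma+P_1\bar\Gamma). \tag{16}$$

The strict inequality survives adding a small positive multiple of $\mathbb 1$ to $P_0$ and $P_1$. Simultaneous diagonalization then gives a basis $z^{(a)}$ and numbers $q_a\in(0,1)$ with

$$P_0=\sum_a(1-q_a)z^{(a)}z^{(a)\dagger},\qquad P_1=\sum_aq_az^{(a)}z^{(a)\dagger}.$$

The tests $Tz^{(a)}$ can be chosen independently. So (16) reads

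$$\sum_aF_{q_a}(\mu(z^{(a)}))>\sum_az^{(a)\dagger}\Gamma_{q_a}z^{(a)},$$

contradicting (15).

Thus some $T$ has $A_T\le\Gamma+\kappa$ and $B_T\le\bar\Gamma+\kappa$. The map $z\mapsto(T\bar z)^\dagger$ has the same properties, because $\mu$ has a real matrix. The average of the two maps is Hermitian on real vectors. Centering it proves the claim. ∎

We can make the inequality an equality. Write the deficit as a Gram matrix $\langle v_a|v_b\rangle$, with all $v_a\perp|0\rangle$. Attach an ancilla in the fixed state $|0\rangle$, and add $|v_a\rangle\langle0|+|0\rangle\langle v_a|$ to $X_a$. Then

$$\langle X_aX_b\rangle_0=\Gamma_{ab}+\kappa\delta_{ab}.$$

### C.4 From the source to the Gaussian model

For real $z$, let $W_m(z)=\exp\big(i\sum_az_aX_{a,m}/\sqrt k\big)^{\otimes k}$. Here $\rho_{m,u}$ denotes the source with both ancillas attached.

Expand each tensor factor to second order. The remainder is $O(k^{-3/2})$ uniformly in $m$, since the tests are bounded. Whenever $u_k\to u$, we obtain

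$$\lim_{k\to\infty}\lim_\omega\operatorname{Tr}\big[\rho^{\otimes k}_{m,u_k/\sqrt k}W_m(z')^\dagger W_m(z'+z)\big]=e^{iu\cdot\mu(z)-z^T(\Gamma+\kappa)z/2+i\Omega(z',z)}. \tag{17}$$

We turn this approximate Weyl representation into an exact one by averaging, in the spirit of [19]. The operators

$$(\lambda(z)\varphi)(z')=e^{-i\Omega(z',z)}\varphi(z'+z)$$

on $L^2(\mathbb R^L)$ satisfy the Weyl relations. By the Stone–von Neumann theorem, $L^2(\mathbb R^L)$ has a tensor factor $\mathcal F(E)$ with $\lambda(z)=W(z)\otimes\mathbb 1$.

Let $\varphi_\kappa(z')\propto e^{-\kappa|z'|^2}$ be normalized in $L^2$. Define the channel $\mathcal R_m$ by applying the isometry

$$\psi\ \mapsto\ \big(z'\mapsto\varphi_\kappa(z')W_m(z')\psi\big)$$

and keeping only $\mathcal F(E)$. Then

$$\operatorname{Tr}[\mathcal R_m(\tau)W(z)]=\int\varphi_\kappa(z')\varphi_\kappa(z'+z)\,e^{-i\Omega(z',z)}\operatorname{Tr}[\tau W_m(z')^\dagger W_m(z'+z)]\,dz' .$$

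For fixed $k$, the trace in the integrand is Lipschitz in $(z,z')$, uniformly in $m$. So $\lim_\omega$ passes under the integral and is locally uniform in $z$. By (17) and dominated convergence, the iterated limit of the characteristic function is

$$e^{iu\cdot\mu(z)-z^T(\Gamma+2\kappa)z/2}.$$

This belongs to a state $\Phi_u^\kappa$, obtained from $\Phi_u$ by a random displacement of variance $O(\kappa)$. In particular, $\sup_uD(\Phi_u^\kappa,\Phi_u)\to0$ as $\kappa\to0$.

For finitely many modes, pointwise convergence of characteristic functions to that of a state implies convergence in trace norm [20]. Therefore

$$\lim_{k\to\infty}\sup_{|u|\le C}\lim_\omega D\big(\mathcal R_m(\rho^{\otimes k}_{m,u/\sqrt k}),\ \Phi^\kappa_u\big)=0 . \tag{18}$$

Indeed, if (18) failed, we could choose $k_j\to\infty$, $u_j\to u$ and indices $m_j$ along which the characteristic functions converge but the states do not.

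### C.5 Conclusion

The ancilla $\alpha_{u/\sqrt k}^{\otimes k}$ is within $\sqrt\delta\,|u|$ of the fixed state $\alpha_0^{\otimes k}$. Let $\Lambda_m$ attach all ancillas in their fixed states and then apply $\mathcal P_m\circ\mathcal R_m$.

By (14), (18) and equicontinuity, the error in Lemma 4 is at most

$$C\sqrt\delta+\sup_uD(\Phi^\kappa_u,\Phi_u)+o_{k\to\infty}(1).$$

Choose $\delta$, then $\kappa$, then $k$. ∎
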